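\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Convergence Guarantees among Perpetually Moving Disjoint Obstacles under an Order-Optimal Net-Flow Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies setpoint stabilization and path-following for a velocity-controlled robot in the plane when the obstacles never come to rest. The obstacles may be infinitely many, nonconvex, deforming and arbitrarily close to each other. They are assumed to stay disjoint, to have perimeter at most $\ell$ and area bounded below, to move independently of the robot's random choices, and to have speed at most $v$, which is below the robot speed $w$. A collision-free randomized control law is proposed that uses no prediction and senses only the obstacle it currently touches. Suppose that the net flow of obstacles, averaged over any space-time box of some fixed size, is below $(w-v)/(2\ell^2)$. Then the robot reaches any goal with a permanently free neighborhood in expected time linear in the distance, and it follows any path at an explicit rate with an exponential error tail. The flow condition holds for every finite family of obstacles and for obstacles with bounded excursions. It is optimal within a factor of 64: above $32(w-v)/\ell^2$ there are disjoint star worlds in which the goal cannot be reached even with full knowledge of the future.
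\end{abstract}

\section{Introduction}
Two basic tasks for a mobile robot are to reach a goal position and to follow a given path. In a warehouse or a pedestrian area they must be solved among obstacles that keep moving, with little knowledge of where those obstacles will go. A robot that is faster than a set of disjoint obstacles can always avoid them, but it need not arrive. In a dense scene the obstacles may force it backward more quickly than it gets past them.

Convergence proofs usually exclude this by assuming that the environment comes to rest, or that the obstacles are convex and well spaced. In this work we replace both assumptions by a bound on the \emph{net flow} of obstacles, that is, their density times their mean velocity over a large region. Opposite motions cancel in this quantity, so it can be small in a scene that is dense and nowhere at rest. We give a local control law that converges when the net flow is below a threshold, and we show that no controller can improve the order of this threshold.

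\subsection{Related Work}
Navigation functions \cite{rimon} and modulated dynamical systems \cite{huber} provide feedback laws for disjoint starshaped obstacles. For moving obstacles, \cite{huber} proves collision avoidance under a speed bound. Dahlin and Karayiannidis reshape intersecting obstacles into disjoint starshaped ones \cite{starworlds} and track the resulting reference with a predictive controller \cite{source}. Their convergence theorem requires the environment to be static after some time, and they note that two gaps which open and close in turn obstruct a general statement. Their robot nevertheless arrives in a simulated crowd that streams against it, and their path-following scheme works in simulation without a convergence proof. The present article starts from these two observations. Recent work on crowds includes barrier filters with motion prediction \cite{xue} and a numerical study of an agent moving upstream \cite{intruder}.

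The Bug algorithms \cite{bug} reach a goal among static obstacles of any shape using contact sensing. The closest result for moving obstacles that we know of is due to Matveev, Hoy and Savkin \cite{matveev}. They prove steady progress in a prescribed direction among moving and deforming \emph{convex} obstacles whose spacing is large enough for the given speed ratio, and they leave nonconvex dynamic mazes aside. They also show that staggered segments drifting against the robot can defeat their law, and conclude that convergence criteria should restrict size and spacing. Our lower bound develops that example. Our upper bound needs neither convexity nor spacing. In return, it is probabilistic and does not allow the obstacles to react instantly to the robot.

Our hypothesis is modeled on the small mean drift condition of Burago, Ivanov and Novikov \cite{fish1,fish2}. They show that a slow swimmer who knows a bounded incompressible flow in advance can reach every point. That theory does not apply here. Solid obstacles do not carry the robot, and a fluid squeezed out of a narrow gap between them would have no uniform speed bound.

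Several tools are borrowed. Random walks on changing graphs behave well when their invariant measure is fixed \cite{avin,shimizu}. Entropy production is a standard means of proving that a density is locally almost constant \cite{gpv,bdky}. The picture of a mobile phase exchanging mass with reservoirs comes from chromatography \cite{martin}. Our box averages are Edie's definitions of traffic density and flow \cite{edie}, and the passage from drift to exponential tails follows Hajek \cite{hajek}.

\subsection{Contribution}
We construct a rule for leaving a moving obstacle that preserves an explicit measure exactly, whatever the shapes and motions. Its transitions decompose along straight lines that pass through the obstacles, which yields estimates that do not involve the gaps between them. For disjoint obstacles that are slower than the robot, have bounded perimeter and area bounded below, and move independently of the robot's random choices, we obtain:
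\begin{itemize}
\item A setpoint scheme with expected arrival time linear in the distance under a net-flow bound, provided that a neighborhood of the goal stays free (Theorem~\ref{thm:goal}).
\item A path-following guarantee under the same bound, with an error tail that is uniform in time (Theorem~\ref{thm:path}).
\item Lower bounds, valid even with full knowledge of the future, showing that the flow threshold has optimal order and that disjointness cannot be replaced by connectivity of the free space (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Preliminaries}
\subsection{Notation}
The open and closed discs with center $x$ and radius $R$ are $\B(x,R)$ and $\B[x,R]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the norm of $L^1(\R^2)$, and $[\cdot]_+$ for the positive part. Squares are axis-parallel and half-open. A set is \emph{strictly starshaped} if it has a point from which every ray crosses its boundary exactly once. A family of pairwise disjoint strictly starshaped obstacles in the plane is a \emph{disjoint star world} (DSW). Starshapedness is needed only to state the lower bounds.

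\subsection{Two Standard Results}
The \emph{area formula} \cite{evans} states that for a Lipschitz map $\Psi$ from a planar domain to $\R^2$ and a measurable $G\ge0$,
\[
\int G\,|\det D\Psi|=\int_{\R^2}\sum_{y\in\Psi^{-1}(x)}G(y)\,dx .
\]
\emph{Pinsker's inequality} \cite{cover} states that probability measures $P,P'$ satisfy
\[
\Big(\int|dP-dP'|\Big)^2\le 2\int\log\frac{dP}{dP'}\,dP .
\]

\section{Problem Formulation}
Consider a point $r(t)\in\R^2$ whose velocity can be chosen freely subject to $|\dot r|\le w$. It moves among finitely or countably many closed obstacles $\Ob^i(t)$. The free space is $\mathcal F(t)=\R^2\setminus\bigcup_i\Ob^i(t)$, and $r(0)\in\mathcal F(0)$. A trajectory is \emph{collision-free} if it never enters the interior of an obstacle.

\begin{assumption}[Obstacles]\label{as:obs}
There are constants $\ell,a>0$ and $0\le v<w$ with the following properties.
\begin{enumerate}[label=\roman*)]
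\item At each time the obstacles are pairwise disjoint, and $\Ob^i(t)$ has area $A_i(t)\ge a$.
\item $\Ob^i(t)$ is bounded by a counterclockwise Jordan curve $\beta_i(t,s)$, $s\in\R/\ell\mathbb Z$. The map $\beta_i$ is continuous and is $C^1$ on the closed cells of a locally finite rectangular grid, with $0<|\partial_s\beta_i|\le1$ and $|\partial_t\beta_i|\le v$.
\item The motion is fixed in advance, although it is unknown to the controller.
\end{enumerate}
\end{assumption}

No lower bound is placed on the distance between obstacles. Some speed restriction is unavoidable, since an obstacle that advances faster than the robot can force a collision \cite{matveev}.

The controller knows its position, the time and the constants in the assumptions. While it touches $\Ob^i(t)$, it is also given the current curve $\beta_i(t,\cdot)$ and the velocity of the touched point. It receives no other information about the environment.

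\begin{remark}
An obstacle $\Ob^i$ may enclose a cluster of intersecting bodies that move relative to each other. Only the enclosures must remain disjoint.
\end{remark}

\begin{remark}
Suppose that the interiors of the obstacles contain the physical bodies inflated by $\B[0,\rho]$. For a unicycle with position $p$ and heading $\psi$, let $r=p+\rho(\cos\psi,\sin\psi)$. Any $|\dot r|\le w$ is realized with linear speed at most $w$ in either direction and angular speed at most $w/\rho$. The unicycle is then safe whenever $r$ is collision-free. Once $r$ is at the goal, driving straight for a distance $\rho$ brings $p$ there. The results therefore apply to the unicycle model of \cite{source}.
\end{remark}

\begin{problem}[Setpoint stabilization]\label{pr:goal}
Given $p^g\in\R^2$, generate a collision-free trajectory that reaches $p^g$ at a time $T$ with finite expectation and stays there.
\end{problem}

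\begin{problem}[Path-following]\label{pr:path}
Given a path $\gamma:[0,\theta^g]\to\R^2$ parametrized by arc length, generate a collision-free trajectory that stays close to $\gamma(\theta(t))$ while $\theta$ increases at a constant rate, and then reaches $\gamma(\theta^g)$.
\end{problem}

\section{A Measure-Preserving Contact Law}\label{sec:law}
The control law has sampling instants $t_k=k\Delta t$ and uses the constants
\[
\Delta t=\frac{\ell}{2(w-v)},\qquad M=\ell(w+v)\Delta t,
\]
\begin{equation}\label{eq:K}
K=2M=\ell^2\,\frac{w+v}{w-v}.
\end{equation}
To \emph{ride} an obstacle is to stay at $\beta_i(t,s)$ with $s$ fixed. To \emph{walk} is to change $s$ at a rate of at most $w-v$. One period is enough to walk to any boundary point.

At time $t_k$ the state $z_k$ is a free point $x\in\mathcal F(t_k)$, or it is one of two labels of a touched obstacle, $\sH_i$ (holding) or $\sR_i$ (ready). Let $Z_k$ be the set of these states. The \emph{anchor} $X_k(z)$ is $x$ for a free point, and it is the centroid $c_i(t_k)$ of $\Ob^i(t_k)$ for the two labels. For a velocity $U$, let
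\[
\Phi_i(t,s)=\det\big(U-\partial_t\beta_i(t,s),\ \partial_s\beta_i(t,s)\big).
\]
This is the outward normal velocity of $U$ relative to the boundary, multiplied by $|\partial_s\beta_i|$.

\begin{algo}[One period, with unit direction $e$ and $0<\eps\le\frac12$]\label{alg:step}
Draw $U$ uniformly from $\B((1-\eps)we,\eps w)$.
\begin{enumerate}
\item If $z_k$ is a free point, \emph{fly}: move with velocity $U$ until the period ends or an obstacle $\Ob^{i'}$ is touched. After a contact, ride until $t_{k+1}$ and set $z_{k+1}=\sH_{i'}$. Without a contact, set $z_{k+1}=r(t_{k+1})$.
\item If $z_k=\sH_i$, then with probability $M/(M+A_i(t_k))$ walk to a uniformly drawn parameter $s$ and set $z_{k+1}=\sR_i$. Otherwise ride and set $z_{k+1}=\sH_i$.
\item If $z_k=\sR_i$, at parameter $s$, ride until a uniformly drawn time $t\in[t_k,t_{k+1}]$. With probability $[\Phi_i(t,s)]_+/(w+v)$, fly from there as in step 1. Otherwise keep riding and set $z_{k+1}=\sH_i$.
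\end{enumerate}
\end{algo}

The parameter $s$ in state $\sR_i$ is freshly drawn and will never be used to choose $e$. Thus $z_k$ is a Markov chain controlled by $e$. Let $m_k$ be the measure on $Z_k$ that equals area on $\mathcal F(t_k)$ and has the atoms
\[
m_k(\sH_i)=M+A_i(t_k),\qquad m_k(\sR_i)=M .
\]

\begin{proposition}[Safety and invariance]\label{prop:inv}
Under Assumption~\ref{as:obs}, Algorithm~\ref{alg:step} almost surely produces a collision-free trajectory with $|\dot r|\le w$. For each fixed $e$, its transition kernel maps $m_k$ to $m_{k+1}$.
\end{proposition}
\textit{Proof:} See Appendix A.

The measure $m_k$ describes a fluid of unit density that fills the whole plane, together with a reservoir of mass $K$ attached to each obstacle. The fluid has flux close to $we$. If the obstacles have density $\nu$ and a net flow $q$ against $e$, the mean velocity of all this mass along $e$ is close to $(w-Kq)/(1+K\nu)$. The next section shows that a single robot attains this velocity from every initial state.

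\section{Setpoint Stabilization with Obstacle Avoidance}
This section addresses Problem~\ref{pr:goal}. The scheme first steers the robot to a bounded neighborhood of the goal and then makes randomized trials to hit it.

\subsection{Net Flow}
\begin{assumption}[Density and net flow]\label{as:flow}
There are an integer $b\ge1$ and constants $\nu,q\ge0$ such that, with $B=bw\Delta t$, every square $Q$ of side $B$ and every $k$ satisfy
\begin{align*}
\sum_{j=k}^{k+b-1}\#\{i:c_i(t_j)\in Q\}&\le\nu B^2b,\\
\bigg|\sum_{j=k}^{k+b-1}\ \sum_{i:\,c_i(t_j)\in Q}\big(c_i(t_{j+1})-c_i(t_j)\big)\bigg|&\le qB^2b\,\Delta t .
\end{align*}
\end{assumption}

The box size $b$ is arbitrary, and nothing is assumed about the flow on smaller scales. Our convergence condition is
\begin{equation}\label{eq:cond}
q<\frac wK=\frac{w}{w+v}\cdot\frac{w-v}{\ell^2}.
\end{equation}
It holds whenever $q\le(w-v)/(2\ell^2)$. Under \eqref{eq:cond}, fix a desired speed $u$ and the noise level $\eps$ by
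\begin{equation}\label{eq:u}
0<u<u^*:=\frac{w-Kq}{1+K\nu},\qquad \eps=\frac{u^*-u}{2w}.
\end{equation}

Throughout, $C$ denotes a positive quantity that may change from line to line and is bounded by a fixed polynomial in $b$, $(w\Delta t)^2/a$ and $1/\eps$. In statements about reaching a goal with clearance $\bar\rho$, the polynomial may also involve $w\Delta t/\bar\rho$ and $w/u$. In particular, $C$ depends on neither the gaps nor the distance to be traveled.

\subsection{Steering}
\begin{proposition}[Progress]\label{prop:drift}
Let Assumptions~\ref{as:obs}--\ref{as:flow} and \eqref{eq:cond}--\eqref{eq:u} hold. If Algorithm~\ref{alg:step} is run with a fixed $e$ for $n$ periods from any state $z_k$, then
\begin{multline*}
\E\big[(X_{k+n}(z_{k+n})-X_k(z_k))\cdot e\big]\\
\ge(u+\eps w)\,n\Delta t-Cn^{2/3}w\Delta t .
\end{multline*}
\end{proposition}
\textit{Proof:} See Appendix C.

Fix $n=\lceil(4C/\eps)^3\rceil$ with the constant of Proposition~\ref{prop:drift}, and call $n$ consecutive periods an \emph{epoch}. To \emph{steer toward} a possibly moving point $y$ is to use, throughout each epoch, the direction from the anchor to $y$ at the start of that epoch. If the two points coincide, any direction is used.

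\subsection{Motion Control Scheme}
\begin{assumption}[Goal clearance]\label{as:goal}
For some $0<\bar\rho\le w\Delta t$, the disc $\B(p^g,\bar\rho)$ is free at all times.
\end{assumption}

Steering alone gives an accuracy of many obstacle diameters, which may be far larger than $\bar\rho$. Step 2 below closes this gap. The parameters $R_0,L,n_1,n_2$ are specified in Appendices D and E and depend only on the constants in the assumptions and on $u$.

\begin{algo}[Setpoint control scheme]\label{alg:goal}\
\begin{enumerate}
\item Steer toward $p^g$ until, at the start of an epoch, the anchor is closer than $R_0$ to $p^g$.
\item Make a \emph{trial}. Draw $y$ uniformly from $\B(p^g,L)$ and $\kappa$ uniformly from $\{1,\dots,n_1\}$. Steer toward $y$ for $n_2-\kappa$ periods. Then run Algorithm~\ref{alg:step} with $e=(1,0)$ for $\kappa$ periods.
\item If $r\in\B(p^g,\bar\rho)$, move straight to $p^g$ and stop. Otherwise return to step 1.
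\end{enumerate}
\end{algo}

\begin{theorem}[Convergence to the goal]\label{thm:goal}
Let Assumptions~\ref{as:obs}--\ref{as:goal} and \eqref{eq:cond}--\eqref{eq:u} hold. From every $r(0)\in\mathcal F(0)$, Algorithm~\ref{alg:goal} almost surely avoids collisions and reaches $p^g$. Its arrival time satisfies
\[
\E T\le\frac{|r(0)-p^g|}{u}+C\Delta t .
\]
\end{theorem}
\textit{Proof:} See Appendix E.

\begin{remark}[Reacting obstacles]
The proofs use Assumption~\ref{as:obs}\,iii) only within one epoch or one trial, each of which lasts at most $n_2$ periods. The obstacles may therefore respond to the robot with a delay. It suffices that their motion up to time $t$ is determined by the trajectory up to $t-(n_2+1)\Delta t$, and that every resulting motion satisfies the other assumptions. Conditional on the past, the motion during an epoch or trial is then fixed and independent of the draws used in it.
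\end{remark}

\section{Path-following with Obstacle Avoidance}
For Problem~\ref{pr:path}, set $\theta(t)=\min(ut,\theta^g)$ and steer toward $\gamma(\theta(t))$. The path may be covered by obstacles, and no look-ahead along it is needed.

\begin{theorem}[Path-following]\label{thm:path}
Let Assumptions~\ref{as:obs}--\ref{as:flow} and \eqref{eq:cond}--\eqref{eq:u} hold, and let $r(0)=\gamma(0)$. The trajectory is almost surely collision-free, and for all $t,x\ge0$,
\[
\mathbb P\big(|r(t)-\gamma(\theta(t))|>x\,w\Delta t\big)\le Ce^{-x/C}.
\]
If Assumption~\ref{as:goal} holds at $p^g=\gamma(\theta^g)$, then switching to Algorithm~\ref{alg:goal} at the first start of an epoch after time $\theta^g/u$ gives $\E T\le\theta^g/u+C\Delta t$.
\end{theorem}
\textit{Proof:} See Appendix E.

\section{Results}
The results of this section are analytical. We first exhibit environments in which the flow condition is automatic, and then show how far the guarantees are from what any controller can achieve.

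\subsection{Environments with Vanishing Net Flow}
\begin{corollary}\label{cor:classes}
Under Assumption~\ref{as:obs}, Assumption~\ref{as:flow} and \eqref{eq:cond}--\eqref{eq:u} can be met in the following cases.
\begin{enumerate}[label=\roman*)]
\item There are $N$ obstacles in total. Every $0<u<w$ is then admissible, and $C$ can be taken polynomial in $N$.
\item For some $R$, every centroid stays within distance $R$ of its initial position. Every $0<u<w/(1+K/a)$ is then admissible.
\end{enumerate}
\end{corollary}
\textit{Proof:} See Appendix F.

Thus, for finitely many obstacles satisfying Assumption~\ref{as:obs} and a goal satisfying Assumption~\ref{as:goal}, any speed advantage suffices for convergence. Case ii) covers infinite mazes whose walls rotate, oscillate or deform forever.

\subsection{Limits for Any Controller}
The following bounds concern all collision-free trajectories with $|\dot r|\le w$. They therefore apply to planners that know the entire future.

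\begin{theorem}[Optimality]\label{thm:lower}
Let $\ell,w>0$. In each statement, the constants of the assumptions that are not prescribed are chosen suitably.
\begin{enumerate}[label=\roman*)]
\item If $0<v<w$ and $q>32(w-v)/\ell^2$, there is a moving DSW satisfying Assumptions~\ref{as:obs}--\ref{as:goal} and a free initial position from which $p^g$ cannot be reached.
\item For $v=q=0$ and every $\nu>0$, there is a static DSW satisfying Assumptions~\ref{as:obs}--\ref{as:goal}, with free initial positions at arbitrarily large distances $d$ from which reaching $p^g$ takes time at least $d/(34u^*)$.
\item If $0<v<w$ and obstacles may overlap, then for every $q>0$ there is an environment that satisfies all other assumptions, has connected free space at all times, and contains a free initial position from which $p^g$ cannot be reached.
\end{enumerate}
\end{theorem}
\textit{Proof:} See Appendix G.

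By Theorems~\ref{thm:goal} and~\ref{thm:lower}, the largest net flow under which arrival can be guaranteed lies between
\[
\frac{w-v}{2\ell^2}\qquad\text{and}\qquad\frac{32(w-v)}{\ell^2}
\]
for every $0<v<w$. Global sensing and perfect prediction can raise it by at most a constant factor over Algorithm~\ref{alg:goal}.

\section{Conclusion}
For disjoint obstacles of bounded perimeter that are slower than the robot and do not react instantly to it, a bound on the net flow can replace the usual assumptions of rest, convexity and spacing. The resulting law is local and prediction-free, and its flow threshold has optimal order.

Several limitations remain. The exact threshold is not determined. The additive constants are polynomials of high degree, and the scheme has not been tuned or simulated. The flow bound must hold in every box, which excludes random crowds with arbitrarily large fluctuations. Finally, clusters that merge and split are not covered, and Theorem~\ref{thm:lower}\,iii) shows that they require a further hypothesis.

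\section*{Appendix}
In Appendices A--F we choose units with $w=\Delta t=1$. Then $\ell=2(1-v)\le2$ and $M\le2$. Since $A_i\le\ell^2/4\pi\le M$, we may assume $a\le M$. Obstacles have diameter at most $1$, so the anchor is within distance $1$ of $r$, and anchors and centroids move by at most $3$ per period. Only finitely many obstacles meet a bounded space-time region.

Let $\phi_k:\R^2\to Z_k$ fix the free points and map $\Ob^i(t_k)$ to $\sH_i$. For a function $g$ on $Z_k$, put $\tilde g=g\circ\phi_k$. Then
\begin{equation}\label{eq:mass}
\int g\,dm_k=\int\tilde g\,dx+M\sum_i\big(g(\sH_i)+g(\sR_i)\big).
\end{equation}
For a fixed $e$, let $\pi_k(dz,dz')$ be $m_k(dz)$ times the transition kernel. Let $\pi_k^U$ be the same measure for a given $U$, so that $\pi_k=\E_U\pi_k^U$.

\subsection*{A. Proof of Proposition \ref{prop:inv}}
A flight has speed $|U|\le1$ and ends at the first contact. It starts from a boundary only where $\Phi_i>0$, so it enters the free space. On a boundary the speed is at most $v+(1-v)$, and disjointness keeps $r$ outside the other obstacles. This proves safety.

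Fix $k$ and $U$. The \emph{line} of $x\in\R^2$ is the motion $t\mapsto x+(t-t_k)U$, $t\in[t_k,t_{k+1}]$, which ignores the obstacles. It meets $\partial\Ob^i$ at the solutions $(t,s)$ of
\[
\Psi_i(t,s):=\beta_i(t,s)-(t-t_k)U=x ,
\]
and $|\det D\Psi_i|=|\Phi_i|$. By the area formula, for almost every $x$ there are finitely many solutions $(i,t,s)$. They are interior to the period and to the $C^1$ cells, and they have $\Phi_i\ne0$. The line leaves the obstacle where $\Phi_i>0$ and enters it where $\Phi_i<0$.

Let $i_1,\dots,i_J$ be the obstacles that the line leaves, in order and with repetitions, where $J=J(x)\ge0$. Define
\begin{align*}
\xi_0&=\phi_k(x),& \xi_j&=\sR_{i_j}\quad(1\le j\le J),\\
\xi'_J&=\phi_{k+1}(x+U),& \xi'_{j-1}&=\sH_{i_j}\quad(1\le j\le J).
\end{align*}
By the area formula again,
\[
\mu_i:=\iint[\Phi_i]_+\,dt\,ds=\int\#\{j:i_j=i\}\,dx .
\]
The function $\det(U,\partial_s\beta_i)$ has integral zero in $s$, so its positive part has integral at most $\ell/2$. Hence
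\begin{equation}\label{eq:mu}
\mu_i\le\ell\,(\tfrac12+v)\le\tfrac34M .
\end{equation}

We claim that for every measurable $G\ge0$,
\begin{multline}\label{eq:pi}
\int G\,d\pi_k^U=\int\sum_{j=0}^JG(\xi_j,\xi'_j)\,dx\\
+\sum_i\big[M\,G(\sH_i,\sR_i)+(M-\mu_i)\,G(\sR_i,\sH_i)\big].
\end{multline}
We check the three steps of Algorithm~\ref{alg:step}.

\emph{Step 1.} A free point $x$ moves to $\xi_0'$. This gives the term $j=0$ over $\mathcal F(t_k)$.

\emph{Step 2.} The atom $\sH_i$ sends mass $M$ to $\sR_i$ and keeps mass $A_i(t_k)$. The latter is the term $j=0$ over $\Ob^i(t_k)$, where $\xi_0=\xi_0'=\sH_i$.

\emph{Step 3.} The atom $\sR_i$ launches flights with intensity
\[
M\cdot\frac{dt\,ds}{\ell}\cdot\frac{[\Phi_i]_+}{1+v}=[\Phi_i]_+\,dt\,ds .
\]
A flight launched at $(t,s)$ follows the line of $\Psi_i(t,s)$. If this is the $j$th exit of that line, the flight ends in state $\xi'_j$. By the area formula, these flights give the terms $j\ge1$. The remaining mass $M-\mu_i$ goes to $\sH_i$. This proves \eqref{eq:pi}.

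For bounded $G$ with bounded support, the definition of $\mu_i$ turns \eqref{eq:pi} into
\begin{multline}\label{eq:signed}
\int G\,d\pi_k^U=\int\Big[\sum_{j=0}^JG(\xi_j,\xi'_j)-\sum_{j=1}^JG(\xi_j,\xi'_{j-1})\Big]dx\\
+M\sum_i\big[G(\sH_i,\sR_i)+G(\sR_i,\sH_i)\big].
\end{multline}
For $G(z,z')=g(z')$, the bracket in the integral telescopes to $\tilde g(x+U)$. By \eqref{eq:mass}, the second marginal of $\pi_k^U$ is $m_{k+1}$. Averaging over $U$ completes the proof. \qed

\subsection*{B. Three Estimates}
In this appendix $e$ is fixed, and each $g_k$ is a bounded function on $Z_k$ with bounded support. Put
\[
\delta_k=\int|g_k(z)-g_{k+1}(z')|\,d\pi_k,\quad \Delta_kc_i=c_i(t_{k+1})-c_i(t_k).
\]

\begin{lemma}\label{lem:step}
We have
\begin{align}
\E_U\|\tilde g_k-\tilde g_{k+1}(\cdot+U)\|_1&\le3\delta_k,\label{eq:shift}\\
\sum_i|g_k(\sR_i)-g_k(\sH_i)|&\le4\delta_k/a .\label{eq:labels}
\end{align}
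Moreover, the vector $\int g_k(z)\big(X_{k+1}(z')-X_k(z)\big)d\pi_k$ differs by at most $15\delta_k$ from
\begin{equation}\label{eq:flux}
(1-\eps)e\int\tilde g_k\,dx+M\sum_i\big(g_k(\sH_i)+g_k(\sR_i)\big)\Delta_kc_i .
\end{equation}
\end{lemma}
\begin{proof}
Write $g,X$ for $g_k,X_k$ and $g',X'$ for $g_{k+1},X_{k+1}$. Define
\[
V=\sum_{j=0}^J|g(\xi_j)-g'(\xi'_j)|+\sum_{j=1}^J|g(\xi_j)-g'(\xi'_{j-1})|.
\]
The integral in $x$ of the second sum is $\sum_i\mu_i|g(\sR_i)-g'(\sH_i)|$, and $\mu_i\le3(M-\mu_i)$ by \eqref{eq:mu}. Hence \eqref{eq:pi} gives $\E_U\int V\,dx\le3\delta_k$. Since $|g(\xi_0)-g'(\xi'_J)|\le V$, this proves \eqref{eq:shift}.

The pairs $(\sH_i,\sH_i)$ and $(\sR_i,\sH_i)$ have $\pi_k$-mass at least $a$ and $M/4\ge a/4$, respectively. The triangle inequality through $g'(\sH_i)$ gives \eqref{eq:labels}.

Now apply \eqref{eq:signed} to $G=g(z)(X'(z')-X(z))$. The sum over $i$ is the second term of \eqref{eq:flux}. After summation by parts, the bracket in the integral equals
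\begin{multline*}
g(\xi_0)\big(X'(\xi'_J)-X(\xi_0)\big)\\
+\sum_{j=1}^J\big(g(\xi_j)-g(\xi_{j-1})\big)\big(X'(\xi'_J)-X'(\xi'_{j-1})\big).
\end{multline*}
The centroid at time $t_{k+1}$ of an obstacle met by the line is within $3$ of $x+U$, and $X'(\xi'_J)$ is within $1$ of $x+U$. The last sum therefore has norm at most $4V$.

The first term is $\tilde g(x)\big(U+o'(x+U)-o(x)\big)$, where $o(x)=X(\phi_k(x))-x$ and $o'$ is defined likewise at step $k+1$. Because anchors of obstacles are centroids, $\int\tilde g\,o\,dx=\int\tilde g'o'\,dx=0$. Since $|o'|\le1$, it follows that
\[
\Big|\int\tilde g(x)\,o'(x+U)\,dx\Big|\le\|\tilde g-\tilde g'(\cdot+U)\|_1\le\int V\,dx .
\]
The total error is at most $5\int V\,dx$. Averaging over $U$ finishes the proof.
\end{proof}

For $\Lambda\ge1$, let $Q_y$ be the square of side $\Lambda$ centered at $y$. Let $\bar g_k(y)$ be the mean of $\tilde g_k$ over $Q_y$, so that $\int\bar g_k=\int\tilde g_k$.

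\begin{lemma}\label{lem:flat}
Let $j\ge k$ and $\delta=\delta_k+\dots+\delta_j$. Then $\|\tilde g_j-\tilde g_k\|_1\le C\delta$, and
\[
\frac1{\Lambda^2}\int_{\R^2}\int_{X_j(z)\in Q_y}|g_j(z)-\bar g_k(y)|\,dm_j(z)\,dy\le C\Lambda\delta ,
\]
where $C$ does not depend on $\Lambda$ or on $j-k$.
\end{lemma}
\begin{proof}
Put $F(U)=\|\tilde g_k-\tilde g_{k+1}(\cdot+U)\|_1$. For all $y$ and $U$,
\[
\|\tilde g_k(\cdot+y)-\tilde g_k\|_1\le F(U-y)+F(U).
\]
If $|y|\le\eps$, the disc from which $U$ is drawn overlaps its translate by $y$ in more than a third of its area. Averaging over the overlap and using \eqref{eq:shift} bounds the left side by $18\delta_k$. For general $y$ it is thus at most $18(1+|y|/\eps)\delta_k$. Together with \eqref{eq:shift} and $|U|\le1$, this gives $\|\tilde g_{k+1}-\tilde g_k\|_1\le C\delta_k$. The same holds at later steps. Hence $\|\tilde g_j-\tilde g_k\|_1\le C\delta$, and
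\begin{equation}\label{eq:translate}
\|\tilde g_j-\tilde g_k(\cdot+y')\|_1\le C\Lambda\delta\qquad(|y'|\le3\Lambda).
\end{equation}

In the double integral, replace $g_j(\sR_i)$ by $g_j(\sH_i)$. By \eqref{eq:labels} this costs at most $C\delta_j$. The two atoms of obstacle $i$ have total mass $A_i+K\le(1+K/a)A_i$. It therefore remains to bound
\[
\frac1{\Lambda^2}\iint\mathbf 1\{X_j(\phi_j(x))\in Q_y\}\,|\tilde g_j(x)-\bar g_k(y)|\,dy\,dx .
\]
Where the indicator is one, $Q_y\subset\B(x,3\Lambda)$, and so
\[
|\tilde g_j(x)-\bar g_k(y)|\le\frac1{\Lambda^2}\int_{|y'|\le3\Lambda}|\tilde g_j(x)-\tilde g_k(x+y')|\,dy' .
\]
The indicator has integral $\Lambda^2$ in $y$. Now \eqref{eq:translate} gives the claim.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $g_k,\dots,g_{k+n}$, with $n\ge1$ arbitrary, be probability densities with respect to $m_k,\dots,m_{k+n}$. Suppose that each is bounded by $C$ and is supported on states with anchors in a disc of radius $Cn$. Suppose also that one of the following holds for all $j$:
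\begin{enumerate}[label=\roman*)]
\item the second marginal of $g_j(z)\pi_j$ is $g_{j+1}m_{j+1}$;
\item the first marginal of $g_{j+1}(z')\pi_j$ is $g_jm_j$.
\end{enumerate}
Then $\sum_{j=k}^{k+n-1}\delta_j\le Cn^{2/3}$.
\end{lemma}
\begin{proof}
Let $\mathrm{Ent}_j=\int g_j\log g_j\,dm_j$. The support of $g_j$ has $m_j$-measure at most $Cn^2$. Jensen's inequality and the bound on $g_j$ give $-\log(Cn^2)\le\mathrm{Ent}_j\le\log C$.

By Proposition~\ref{prop:inv}, both $g_j(z)\pi_j$ and $g_{j+1}(z')\pi_j$ are probability measures. In case i), the relative entropy of the first with respect to the second is
\[
\int g_j(z)\log\frac{g_j(z)}{g_{j+1}(z')}\,d\pi_j=\mathrm{Ent}_j-\mathrm{Ent}_{j+1}.
\]
In case ii), the relative entropy of the second with respect to the first is $\mathrm{Ent}_{j+1}-\mathrm{Ent}_j$. In both cases Pinsker's inequality and telescoping give $\sum_j\delta_j^2\le2\log(Cn^2)$. The Cauchy--Schwarz inequality finishes the proof.
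\end{proof}

\subsection*{C. Proof of Proposition \ref{prop:drift}}
We first note that
\begin{equation}\label{eq:bounded}
\text{after one period, the state has $m$-density at most } C,
\end{equation}
whatever the initial law and the direction. From a free point, the free part of the new law has density at most $1/(\pi\eps^2)$, and every atom of $m$ has mass at least $M$. From a label, the initial density is at most $1/M$, and Proposition~\ref{prop:inv} preserves this bound. The general case follows by mixing.

Let $g_j$ be the density of $z_j$ for $k<j\le k+n$. Lemma~\ref{lem:entropy}\,i) gives $\sum_j\delta_j\le Cn^{2/3}$. Put $u'=u+\eps=u^*-\eps$, and let $P_j$ be the expected advance of the anchor along $e$ in period $j$, minus $u'$. By \eqref{eq:mass} and Lemma~\ref{lem:step},
\begin{multline*}
P_j\ge(1-\eps-u')\int\tilde g_j\,dx-15\delta_j\\
+M\sum_i\big(g_j(\sH_i)+g_j(\sR_i)\big)(\Delta_jc_i\cdot e-u').
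\end{multline*}

Consider a block $\mathcal J$ of $b$ consecutive periods starting at $k'>k$, and use Lemma~\ref{lem:flat} with $\Lambda=b$. In the first term, replace $\int\tilde g_j$ by $\int\bar g_{k'}$. In the sum, insert
\[
1=b^{-2}\int\mathbf 1\{c_i(t_j)\in Q_y\}\,dy
\]
and replace $g_j(\sH_i)$ and $g_j(\sR_i)$ by $\bar g_{k'}(y)$. Since $|\Delta_jc_i\cdot e-u'|\le4$, Lemma~\ref{lem:flat} yields
\[
\sum_{j\in\mathcal J}P_j\ge\int\bar g_{k'}(y)\,W(y)\,dy-C\sum_{j\in\mathcal J}\delta_j ,
\]
where
\[
W(y)=b(1-\eps-u')+\frac K{b^2}\sum_{j\in\mathcal J}\ \sum_{i:\,c_i(t_j)\in Q_y}\!\!(\Delta_jc_i\cdot e-u').
\]
By Assumption~\ref{as:flow} and \eqref{eq:u},
\[
W(y)\ge b\big[1-\eps-Kq-(1+K\nu)u'\big]=bK\nu\eps\ge0 .
\]
Divide the periods after the first into such blocks. At most $b$ periods remain, counting the first, and each has $P_j\ge-4$. Hence $\sum_jP_j\ge-4b-Cn^{2/3}$, which is the claim. \qed

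\subsection*{D. The Steering Error}
Set $R_0=32n/\eps$ and $\eta=\eps/(64n)$.

\begin{lemma}\label{lem:steer}
Steer toward a point $y(t)$ of speed at most $u$. Let $D_j$ be its distance from the anchor after $j$ epochs. Then
\begin{equation}\label{eq:exp}
\E e^{\eta D_j}\le(1-\eps^2/256)^je^{\eta D_0}+512/\eps^2 .
\end{equation}
If $y$ is constant, the expected time until $D_j<R_0$ is at most $D_0/u$.
\end{lemma}
\begin{proof}
Let $u_0\le u$ bound the speed of $y$. Let $\chi$ be the displacement of the anchor in an epoch minus that of $y$, so that $|\chi|\le4n$. If $D_j\ge R_0$, then
\[
D_{j+1}=|D_je-\chi|\le D_j-\chi\cdot e+\frac{|\chi|^2}{2D_j},
\]
and the last term is at most $\eps n/4$. The error term in Proposition~\ref{prop:drift} is also at most $\eps n/4$, by the choice of $n$. Conditional on the past,
\[
\E[D_{j+1}-D_j]\le-(u-u_0+\eps/2)\,n .
\]
For $u_0=0$, the sequence $D_j+unj$, stopped when $D_j<R_0$, is a nonnegative supermartingale. This proves the second claim.

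For $D_j\ge R_0$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives, conditionally,
\[
\E e^{\eta(D_{j+1}-D_j)}\le1-\eta\eps n/2+16\eta^2n^2=1-\eps^2/256 .
\]
For $D_j<R_0$ we have $e^{\eta D_{j+1}}\le e^{\eta(R_0+4n)}\le2$. Thus
\[
\E e^{\eta D_{j+1}}\le(1-\eps^2/256)\,\E e^{\eta D_j}+2,
\]
and iteration gives \eqref{eq:exp}.
\end{proof}

\subsection*{E. Proofs of Theorems \ref{thm:goal} and \ref{thm:path}}
Collision avoidance follows from Proposition~\ref{prop:inv} and, for the final straight move, from Assumption~\ref{as:goal}. Define
\begin{align*}
R_1&=\eta^{-1}\log(2+1024/\eps^2)+3n,\\
L&=3n_1+3R_1+2,\\
n_2&=n_1+n+\lceil4(L+R_0)/\eps\rceil .
\end{align*}
The integer $n_1$ is chosen in Step 3, and $R_1\le C$ does not depend on it. Use squares $Q_y$ of side $\Lambda=3R_1$. Condition on the past at the start of a trial. Let the trial end at step $k_1$, and let $k=k_1-\kappa$ be the step at which steering stops.

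\emph{Step 1 (steering).} The trial starts within distance $L+R_0$ of $y$. At least $4(L+R_0)/(\eps n)$ epochs are completed before step $k$, so the first term of \eqref{eq:exp} is at most $1$ after the last of them. An incomplete epoch moves the anchor by at most $3n$. By Markov's inequality, the anchor at step $k$ is within $R_1$ of $y$ with probability at least $1/2$. Let $f_k^y$ be the density of $z_k$ given $y$ and $k$. With \eqref{eq:bounded},
\begin{equation}\label{eq:forward}
f_k^y\le C,\qquad\int_{X_k\in Q_y}f_k^y\,dm_k\ge\tfrac12 .
\end{equation}

\emph{Step 2 (success probability as a density).} For $k_1-n_1\le j\le k_1$, let $\pi\bar\rho^2g_j(z)$ be the probability that Algorithm~\ref{alg:step} with $e=(1,0)$ leads from $z_j=z$ to $z_{k_1}\in\B(p^g,\bar\rho)$. By Assumption~\ref{as:goal} and Proposition~\ref{prop:inv}, each $g_j$ is a probability density. It is bounded by $1/(\pi\bar\rho^2)$, and it is supported on states with anchors within $3n_1+1$ of $p^g$. Lemma~\ref{lem:entropy}\,ii) gives
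\begin{equation}\label{eq:avg}
\frac1{n_1}\sum_{j=k_1-n_1}^{k_1-1}\delta_j\le Cn_1^{-1/3}.
\end{equation}
Moreover, \eqref{eq:mass}, \eqref{eq:labels} and $A_i\ge a$ give
\begin{equation}\label{eq:freemass}
1\le(1+K/a)\int\tilde g_k\,dx+C\delta_k .
\end{equation}

\emph{Step 3 (overlap).} By \eqref{eq:forward},
\[
\int f_k^yg_k\,dm_k\ge\tfrac12\bar g_k(y)-C\int_{X_k\in Q_y}|g_k-\bar g_k(y)|\,dm_k .
\]
Integrate over $y\in\B(p^g,L)$, which contains the support of $\bar g_k$. Lemma~\ref{lem:flat} with $j=k$, the bound $\Lambda\le C$ and \eqref{eq:freemass} yield
\[
\int_{\B(p^g,L)}\int f_k^yg_k\,dm_k\,dy\ge c_0-C\delta_k,\quad c_0=\frac1{2(1+K/a)} .
\]
None of these constants depends on $n_1$. By \eqref{eq:avg}, we can choose $n_1$ of polynomial size so that the mean of the right side over $k$ is at least $c_0/2$. Since $y$ and $k$ are uniform, the trial succeeds with conditional probability at least
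\[
p_0=\frac{c_0\,\bar\rho^2}{2L^2}\ge\frac1C .
\]

\emph{Step 4 (total time).} By Lemma~\ref{lem:steer}, the first execution of step 1 of Algorithm~\ref{alg:goal} takes expected time at most $D_0/u$, where $D_0$ is the initial distance from the anchor to $p^g$. A failed trial leaves the anchor within $R_0+3n_2$ of $p^g$. The expected number of trials is at most $1/p_0$. Therefore
\[
\E T\le\frac{D_0}u+\frac{n_2+(R_0+3n_2)/u}{p_0}+1\le\frac{D_0}u+C .
\]
This holds from every state, and it proves Theorem~\ref{thm:goal}.

For Theorem~\ref{thm:path}, apply Lemma~\ref{lem:steer} to $y(t)=\gamma(\theta(t))$ with $D_0=0$. During the epoch that starts at distance $D_j$, we have $|r(t)-y(t)|\le D_j+2n+1$. The tail bound follows from \eqref{eq:exp} and Markov's inequality. At the switching time, \eqref{eq:exp} also gives $\E D_j\le C$, so Step 4 gives the bound on $\E T$. \qed

\subsection*{F. Proof of Corollary \ref{cor:classes}}
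i) Assumption~\ref{as:flow} holds with $\nu=N/b^2$ and $q=3N/b^2$. Take the least $b\ge1$ with $b^2\ge32N/(1-u)$. Since $K\le4$, condition \eqref{eq:cond} holds and $u^*\ge1-16N/b^2\ge(1+u)/2$.

ii) The obstacles with centroids in a given set are disjoint and lie within distance $1$ of it. We may thus take $\nu=(b+2)^2/(ab^2)$. Consider an obstacle whose initial centroid is farther than $R$ from $\partial Q$. Its centroid is either always or never in $Q$, so it contributes at most $2R$ to the flow sum, and $O(b^2)$ such obstacles contribute. There are $O(b)$ other obstacles, each contributing at most $3b$. Hence we may take $q=O(1/b)$, and $u^*\to1/(1+K/a)$ as $b\to\infty$. \qed

\subsection*{G. Proof of Theorem \ref{thm:lower}}
We return to the original units and write points as $(x,y)$. Let
\[
h=\frac{\ell}{4\sqrt2},\quad\zeta(x)=\operatorname{dist}(x,2h\mathbb Z),\quad Y=y-\zeta(x).
\]
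For $S>0$ and $0<\sigma<\min(S/4,h/10)$, \emph{layer} $k\in\mathbb Z$ consists of the two sets
\begin{align*}
&\{kS\le Y\le kS+\sigma,\ \ \zeta\le h-\sigma\},\\
&\{kS+2\sigma\le Y\le kS+3\sigma,\ \ \zeta\ge\sigma\}.
\end{align*}
These are two parallel zigzag bands. The lower one is cut at its peaks and the upper one at its troughs.

The obstacles are the connected components of the layers. Each is a V-shaped or inverted V-shaped hexagon, made of two parallelogram arms, with perimeter $4\sqrt2(h-\sigma)+2\sigma<\ell$. It is strictly starshaped about the midpoint of the segment shared by its arms, which we call its \emph{joint}. Distinct obstacles are at least $\sigma/\sqrt2$ apart, and the joints have density $1/(hS)$.

Consider a collision-free path that crosses layer $k$ upward. When it first has $Y=kS+\sigma/2$, it must have $\zeta\ge h-\sigma$, and so $y\ge kS+h-\sigma/2$. When it first has $Y=kS+5\sigma/2$, it must have $\zeta\le\sigma$, and so $y\le kS+7\sigma/2$. It thus \emph{descends} by at least $h-4\sigma$ in between. These time intervals are disjoint for different layers.

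\emph{Part i).} Translate all obstacles downward at a speed $0<v'<v$. In the frame of the obstacles, the robot descends at speed at most $w-v'$. Crossing a layer therefore takes time at least
\[
\tau=\frac{h-4\sigma}{w-v'} .
\]
Choose $S=v'\tau$, which is compatible with $\sigma<S/4$ when $\sigma$ is small. In the moving frame, $Y$ increases by at most $2S+St/\tau=2S+v't$ in time $t$. In the fixed frame, the robot consequently never rises more than $2S+h$ above its initial height.

It remains to keep a goal disc free. Scale each obstacle about its joint by a factor that depends on the current height of the joint. The factor is $1/4$ above height $-2h$, is $1$ below $-2h-H_0$, and is affine in between. Scaled obstacles lie inside the unscaled ones, so they form a DSW. For large $H_0$, all boundary points and centroids have speed at most $v$.

An obstacle with joint below $-2h$ lies below height $-h$. Every other obstacle lies within horizontal distance $h/4$ of $h\mathbb Z$. Hence the disc of radius $\min(h/8,w\Delta t)$ about $p^g=(h/2,0)$ is always free. Below height $-3h-H_0$ the environment is unchanged. A robot that starts more than $2S+h$ below that height never reaches it, and so never reaches $p^g$.

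For every $\nu>1/(hS)$, Assumption~\ref{as:flow} holds for large $b$ with flow bound $\nu v$. Finally,
\[
\frac v{hS}=\frac{v\,(w-v')}{v'h\,(h-4\sigma)}\longrightarrow\frac{32(w-v)}{\ell^2}
\]
as $v'\to v$ and $\sigma\to0$. This proves i).

\emph{Part ii).} Keep the obstacles static and unscaled. Choose $S$ with $1/(hS)$ slightly below $\nu$, and choose $\sigma$ small. Put $p^g$ strictly between two layers, and start at a distance $d\in S\mathbb N$ directly below it. The robot must cross $d/S$ layers, which takes time at least
\[
\frac dS\cdot\frac{h-4\sigma}w\ge\frac{\nu\ell^2d}{33w}.
\]
It also needs time at least $d/w$. The larger of the two bounds is at least $(1+\nu\ell^2)d/(34w)=d/(34u^*)$.

\emph{Part iii).} To the environment of part i), add discs of diameter $\sigma/2$ with centers spaced $S/2$ apart on the vertical lines $x\in3h/2+2h\mathbb Z$. Let them move upward at speed $v'$, passing over the hexagons. They have density $1/(hS)$, so their flow cancels that of the hexagons. The zone in which the scale changes has bounded height. Assumption~\ref{as:flow} therefore holds with any $q>0$ once $b$ is large.

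The discs are mutually disjoint and miss the goal disc. Each meets at most one hexagon, and only in one of its convex arms. Thus every cluster is bounded and encloses no free point, and the free space is connected at all times. Adding obstacles cannot make the goal reachable. \qed

\end{document}
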